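# Variational inference for overparameterized Bayesian neural networks: the sharp finite-width rate without compactness

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how fast the optimal tempered evidence lower bound (ELBO) of a two-layer Bayesian neural network with $N$ neurons approaches its infinite-width limit. Huix et al. (2022) proved that the gap per observation is $O(1/N)$. Their bounded-variance assumption fails for the usual, untruncated Gaussian mean-field family. For this family and smooth convex losses, we remove that assumption, together with the assumption that the limiting problem has a solution. For the sigmoid activation the rate remains $1/N$. For the ReLU it does not: in every input dimension $d\ge4$, the worst-case gap has exact order $(\log N/N)^{(d+2)/(2d+1)}$, logarithm included. The slowdown comes from a vanishing fraction of neurons that carries a fixed share of the prediction.

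## 1 Introduction

Bayesian neural networks (BNN) describe predictive uncertainty through a distribution on the weights. Since the posterior is expensive to sample, it is commonly replaced by a Gaussian with diagonal covariance, fitted by maximizing the ELBO (Blundell et al., 2015). In wide networks the Kullback–Leibler (KL) term of this objective can overwhelm the likelihood (Coker et al., 2022). It is therefore multiplied by a cooling parameter.

For ordinary two-layer networks, the overparameterized regime is described by a functional on probability measures over the parameters of one neuron (Chizat and Bach, 2018; Mei et al., 2018). Huix et al. (2022) found the corresponding functional $\tilde{\mathrm F}$ for variational inference. They showed that with $p$ observations and $N$ neurons the cooling parameter should be $\tau p/N$. Their Theorem 4 states that, uniformly over data sets,

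$$\Big|\sup_{\boldsymbol\theta}\mathrm{ELBO}(\boldsymbol\theta)-\sup_\nu\tilde{\mathrm F}(\nu)\Big|\le Cp/N.\tag{1}$$

It assumes that the output variance of a neuron is bounded over the whole variational family, and that $\tilde{\mathrm F}$ has a maximizer satisfying a second variance bound. They verify these conditions when the variational parameters lie in a compact set. The conditions exclude the unconstrained Gaussian family used in practice.

Later work has gone in other directions. Descours et al. (2023) prove a law of large numbers for the training dynamics with smooth bounded activations, and Descours et al. (2024) prove central limit theorems for these dynamics. Zhang and Randrianarisoa (2026) analyse tempering for linear networks in the $N^{-1/2}$ scaling, where at most one neuron has nonzero mean at the optimum. General $O(1/N)$ relaxation bounds, such as those of Bonnans et al. (2022), also require bounded individual contributions. To our knowledge, no rate has been established for the ReLU with the full Gaussian family.

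Our first contribution is such a rate. For $d\ge4$, the left-hand side of (1) is at most

$$Cp\,(\log N/N)^{\beta_d},\qquad \beta_d=\frac{d+2}{2d+1},\tag{2}$$

with no compactness, variance or existence assumption. Our second contribution is a matching lower bound. Thus (2) is the optimal form of (1) for this model. For $d=2,3$ we obtain a polynomial upper bound and show that (1) fails, but the two exponents do not match. We also extend (1) to the untruncated sigmoid model and identify its exact asymptotic constant in the compact case.

The rate (2) has a simple interpretation. The output of a ReLU neuron and its KL cost both grow quadratically in its mean weights. Hence $k\ll N$ very large neurons can carry a fixed share of the prediction. In the worst case they leave a squared approximation error of order $k^{-(d+2)/(d-1)}$, and each of them pays $\log N/N$ to reduce its variance. Balancing the two terms gives (2).

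Several ingredients come from earlier work. The link between quadratic penalties and the variation norm of a ReLU network is classical (Neyshabur et al., 2015; Bach, 2017). The approximation exponent comes from the theory of zonoids. From that theory we borrow the matching of linear parts on small cells (Bourgain and Lindenstrauss, 1988; Matoušek, 1996; see also Siegel, 2023) and the use of the cosine transform for lower bounds (Bourgain et al., 1989). The same exponent, in the sample size, governs regression with shallow ReLU networks (Parhi and Nowak, 2023). These works concern deterministic neurons. Here the upper bound must also control the noise and entropy of Gaussian neurons of every size, and the lower bound must produce data for which the ELBO itself forces large neurons to appear.

Section 2 sets up the problem and treats the cases where the rate is $1/N$. Section 3 states the ReLU results and proves the upper bound. Auxiliary lemmas and the proof of the lower bound are in the appendices.

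**Notations.** We write $|\cdot|$ for the Euclidean norm, $|\cdot|_\infty$ for the maximum norm, $\odot$ for the coordinatewise product, and $t_+=\max(t,0)$. The vectors $z,z'$ are independent standard Gaussians. The set of probability measures on $E$ is $\mathcal P(E)$, and $\omega$ is the uniform probability on the unit sphere $\mathbb S\subset\mathbb R^d$. Constants $c,C>0$ may change from line to line. They depend only on the quantities $d,d_{\mathsf Y},\tau,L,B$ introduced below.

## 2 The variational objective and its mean-field limit

Let $\mu$ be the empirical measure of $p$ observations $(x_i,y_i)$, with $x_i\in\mathbb R^d$. Denote the norm and inner product of $L^2(\mu)$ by $\|\cdot\|$ and $\langle\cdot,\cdot\rangle_\mu$. Neuron $j$ has weights $a_j\in\mathbb R^{d_{\mathsf Y}}$ and $b_j\in\mathbb R^d$. The network and the risk are

$$f_w(x)=\frac1N\sum_{j=1}^Na_j\,\sigma(\langle b_j,x\rangle),\qquad \mathcal L(f)=\int\ell(y,f(x))\,d\mu(x,y),$$

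where $\sigma$ is the sigmoid or the ReLU.

**A1.** (i) The inputs satisfy $|x|\le1$. (ii) For each label $y$, the function $\ell(y,\cdot)$ is nonnegative and convex, its gradient is $L$-Lipschitz, and $\ell(y,0)\le B$.

This covers the cross-entropy, and the square loss $\frac12|y-f|^2$ with bounded labels.

The prior is standard Gaussian. Under the variational distribution the neurons are independent. A neuron with parameter

$$\theta=(\alpha,\varsigma,m,s)\in\Xi=\mathbb R^{d_{\mathsf Y}}\times(0,\infty)^{d_{\mathsf Y}}\times\mathbb R^d\times(0,\infty)^d$$

has weights $a=\alpha+\varsigma\odot z'$ and $b=m+s\odot z$. Its mean output is $\tilde\phi(\theta,x)=\alpha\,\mathbb E\sigma(\langle b,x\rangle)$. Set

$$\kappa(t)=\tfrac12(t^2-1)-\log t\ge0,\qquad H(s)=\tfrac d2+\sum_l\log s_l .$$

The KL divergence of the neuron from the prior is

$$K(\theta)=\tfrac12|\alpha|^2+\sum_l\kappa(\varsigma_l)+\tfrac12\mathbb E|b|^2-H(s).\tag{3}$$

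Fix $\tau>0$. After division by $-p$, the ELBO with cooling parameter $\tau p/N$ and the functional $\tilde{\mathrm F}$ become

$$J_N(\boldsymbol\theta)=\mathbb E\mathcal L(f_w)+\frac\tau N\sum_{j=1}^NK(\theta_j),\qquad J(\nu)=\mathcal L(f_\nu)+\tau\int K\,d\nu .$$

Here $f_\nu=\int\tilde\phi(\theta,\cdot)\,d\nu(\theta)$, and $J(\nu)=\infty$ if $\int K\,d\nu=\infty$. We study

$$\Delta_N=\inf_{\Xi^N}J_N-J_\star,\qquad J_\star=\inf_{\mathcal P(\Xi)}J .$$

With $\nu_N^{\boldsymbol\theta}=N^{-1}\sum_j\delta_{\theta_j}$, Jensen's inequality gives $J_N(\boldsymbol\theta)\ge J(\nu_N^{\boldsymbol\theta})$. Hence $\Delta_N\ge0$, and the left-hand side of (1) equals $p\Delta_N$.

Call $\nu$ *admissible* if it has finite support, $\varsigma=\mathbf 1$ on that support, and $J(\nu)\le B$. Such a measure satisfies $\int K\,d\nu\le B/\tau$. The infimum $J_\star$ may be taken over admissible measures. Indeed, the Dirac mass at the prior is admissible, and setting $\varsigma=\mathbf 1$ does not increase $J$. By Carathéodory's theorem, $\int K\,d\nu$ and the values $f_\nu(x_i)$ are reproduced by a finitely supported measure.

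We will use the following consequence of A1. For a deterministic $f$ and a random $F$,

$$\mathbb E\mathcal L(F)\le\mathcal L(f)+\langle\nabla\mathcal L(f),\mathbb EF-f\rangle_\mu+\tfrac L2\mathbb E\|F-f\|^2,\qquad\|\nabla\mathcal L(f)\|^2\le2L\mathcal L(f).\tag{4}$$

For the sigmoid, the sampling argument of Huix et al. (2022) applies to admissible measures without truncation.

**Proposition 1.** *Assume A1 and let $\sigma$ be the sigmoid. Then $\Delta_N\le L(2B/\tau+d_{\mathsf Y})/(2N)$, and the order $1/N$ cannot be improved.*

*Proof.* Draw $\theta_1,\dots,\theta_N$ independently from an admissible $\nu$. The neuron outputs are then i.i.d., with mean $f_\nu$ and second moment at most $\int(|\alpha|^2+d_{\mathsf Y})\,d\nu\le2B/\tau+d_{\mathsf Y}$. Apply (4) with $f=f_\nu$ and take the infimum over $\nu$.

For sharpness, take $d_{\mathsf Y}=1$, the square loss and the single observation $(0,0)$. Then $J_\star=0$, while

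$$J_N\ge\min_{t>0}\Big\{\frac{t^2}{8N}+\tau\kappa(t)\Big\}=\frac\tau2\log\Big(1+\frac1{4\tau N}\Big).\qquad\square$$

In the compact setting the constant can be identified. Let $\Sigma(\theta,x)$ be the covariance matrix of $a\sigma(\langle b,x\rangle)$.

**Proposition 2.** *Assume A1, with $\ell(y,\cdot)$ of class $C^2$. Fix the data and replace $\Xi$ by a nonempty compact subset $\Xi_0$ in both infima. Then $N\Delta_N$ converges to the minimum, over the minimizers $\nu$ of $J$, of*

$$V(\nu)=\frac12\iint\operatorname{tr}\big[\nabla^2\ell(y,f_\nu(x))\,\Sigma(\theta,x)\big]\,d\nu(\theta)\,d\mu(x,y).$$

*Proof.* The centred network output has covariance $N^{-1}\int\Sigma\,d\nu_N^{\boldsymbol\theta}$ and fourth moment $O(N^{-2})$. The Hessian of $\ell$ is bounded and continuous, so Taylor's formula gives

$$J_N(\boldsymbol\theta)=J(\nu_N^{\boldsymbol\theta})+V(\nu_N^{\boldsymbol\theta})/N+o(1/N)$$

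uniformly on $\Xi_0^N$. Both $J$ and $V$ are weakly continuous on the compact set $\mathcal P(\Xi_0)$.

By Carathéodory's theorem, the minimum in the statement is attained by a measure with finite support. Round its weights to multiples of $1/N$. The original weights form an interior minimum of $J$ on a simplex, so $J$ changes by $O(N^{-2})$, while $V$ changes by $o(1)$. This bounds $\limsup N\Delta_N$ and shows that $\Delta_N\to0$.

Conversely, if $\boldsymbol\theta$ minimizes $J_N$, then $N\Delta_N\ge V(\nu_N^{\boldsymbol\theta})+o(1)$. Every limit point of these empirical measures minimizes $J$, which gives the bound on the $\liminf$. $\square$

## 3 Identifying the rate for ReLU networks

From now on $\sigma(t)=t_+$, the parameter set is all of $\Xi$, and $d\ge2$.

**Theorem 3.** *Assume A1 and let $\beta=\min\{\beta_d,2/3\}$. For every $N\ge2$, every $p$ and every data set,*

$$0\le\Delta_N\le C\,(\log N/N)^{\beta}.$$

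**Theorem 4.** *Take $d_{\mathsf Y}=1$ and the square loss. For every $\tau>0$ there are $Y,c,N_0>0$, depending only on $d$ and $\tau$, with the following property. For each $N\ge N_0$, some finite data set with $|x_i|=1$ and $|y_i|\le Y$ satisfies*

$$\Delta_N\ge c\,(\log N/N)^{\beta_d}.$$

We have $\beta_d\le2/3$ exactly when $d\ge4$. In these dimensions, for the square loss with $|x_i|\le1$ and $|y_i|\le Y$, the two theorems give

$$\sup_{\text{data}}\ \frac1p\Big|\sup_{\boldsymbol\theta}\mathrm{ELBO}(\boldsymbol\theta)-\sup_\nu\tilde{\mathrm F}(\nu)\Big|\asymp\Big(\frac{\log N}N\Big)^{\frac{d+2}{2d+1}}.$$

Theorem 4 is proved in Appendix B. The proof of Theorem 3 uses Lemmas 6–8 from Appendix A.

*Proof of Theorem 3.* Setting every neuron to the prior shows that $\Delta_N\le C$, so we may assume that $N$ is large. Put

$$R=\Big(\frac N{\log N}\Big)^{\beta}\log N,\qquad k=\frac NR,\qquad\varepsilon=k^{-1/(d-1)},\qquad\Lambda=\sqrt{R\log N}.$$

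Then $2\le\log N\le R\le N$. Given an admissible $\nu$, we construct $\boldsymbol\theta\in\Xi^N$ such that

$$J_N(\boldsymbol\theta)\le J(\nu)+C\Big(\frac{\log N}R+\frac{R\varepsilon^3}N+\frac\Lambda N\Big).\tag{5}$$

The three error terms are powers of $\log N/N$, with exponents $\beta$, $(1-\beta)(d+2)/(d-1)$ and $1-\beta/2$. Each exponent is at least $\beta$, so (5) proves the theorem.

**Step 1: replacing large or noisy neurons.** The inequality $t^2\le4\kappa(t)+2$ gives

$$\mathbb E|b|^2\le4K(\theta)+2d,\qquad H(s)\le C\log(2+K(\theta)).\tag{6}$$

Call a support point $\theta$ of $\nu$ *regular* if $K(\theta)\le R$ and $\operatorname{Var}|b|\le2H(s)$. By (6) and Lemma 6, a regular point has $|s|_\infty^2\le C\Lambda$.

For any other support point,

$$|\alpha|\,\mathbb E|b|\le\tfrac12|\alpha|^2+\tfrac12(\mathbb E|b|)^2=K(\theta)+H(s)-\tfrac12\operatorname{Var}|b|\le K(\theta)\Big(1+\frac{C\log N}R\Big).\tag{7}$$

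The last inequality is immediate if $\operatorname{Var}|b|>2H(s)$. If $K(\theta)>R$, it follows from (6), because $\log(2+t)/t$ is decreasing.

By homogeneity, $\tilde\phi(\theta,\cdot)$ is $|\alpha|\,\mathbb E|b|$ times an average of functions $e\langle u,\cdot\rangle_+$ with $|e|=|u|=1$. On the $p$ inputs this average equals a finite convex combination. Use this representation for each point that is not regular. We obtain, on the data,

$$f_\nu=\sum_i\lambda_i\varphi_i,\qquad\varphi_i(x)=\alpha_i\,\mathbb E\langle m_i+s_i\odot z,x\rangle_+,$$

with finitely many terms, called atoms, and weights $\lambda_i\ge0$. The atoms are of two kinds:

- A regular atom is a regular support point. It keeps its weight under $\nu$ and has cost $c_i=K(\theta_i)$.
- A deterministic atom has $s_i=0$, $|\alpha_i|=|m_i|=\sqrt R$ and cost $c_i=R$.

By (7),

$$\sum_i\lambda_ic_i\le\int K\,d\nu+\frac{C\log N}R\le C,\qquad\text{and hence}\qquad\sum_i\lambda_i\le1+\frac CR.\tag{8}$$

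By (3) and (6), every atom satisfies

$$|\alpha_i|^2+|m_i|^2\le2c_i\le2R,\qquad|s_i|_\infty^2\le C\Lambda,\qquad\tfrac12\big(|\alpha_i|^2+|m_i|^2+|s_i|^2\big)\le c_i+C\log N.\tag{9}$$

**Step 2: rounding the weights.** For a constant $C_1$ chosen below, set

$$t_i=(1-C_1/R)N\lambda_i,\qquad f=\frac1N\sum_it_i\varphi_i=(1-C_1/R)f_\nu .$$

Convexity gives $\mathcal L(f)\le B$ and $\mathcal L(f)\le\mathcal L(f_\nu)+C_1B/R$. After splitting atoms into identical copies, we may assume $t_i\le1$.

Let $\mathcal U$ be the net of Lemma 7, which has at most $Ck$ elements. Let $u(i)\in\mathcal U$ be the net point associated with $m_i/|m_i|$, chosen arbitrarily if $m_i=0$. Define

$$v_i(x)=\varphi_i(x)-\alpha_i\langle m_i,x\rangle\mathbf 1\{\langle u(i),x\rangle>0\}.$$

Removing the noise changes $\varphi_i(x)$ by at most $|\alpha_i||s_i|_\infty$. The indicators of $\langle m_i,x\rangle>0$ and $\langle u(i),x\rangle>0$ differ, when $m_i\neq0$, on a set of $\mu$-measure at most $\varepsilon$. On that set $|\langle m_i,x\rangle|\le\varepsilon|m_i|$. Therefore

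$$\|v_i\|^2\le2|\alpha_i|^2\big(|s_i|_\infty^2+|m_i|^2\varepsilon^3\big)\le Cc_i(\Lambda+R\varepsilon^3).$$

Apply Lemma 8 to the vectors $v_i$, preserving the quantities

$$\sum_it_i,\qquad\sum_it_ic_i,\qquad\sum_it_i\langle\nabla\mathcal L(f),\varphi_i\rangle_\mu,\qquad\sum_{i:\,u(i)=u}t_i\alpha_im_i^{\top}\quad(u\in\mathcal U).$$

These are at most $Ck$ scalar constraints. We obtain weights $t_i'\in[0,1]$, at most $Ck$ of which lie in $(0,1)$.

Put $f'=N^{-1}\sum_it_i'\varphi_i$. The last family of constraints gives $f'-f=N^{-1}\sum_i(t_i'-t_i)v_i$. Using (8), we conclude that

$$\langle\nabla\mathcal L(f),f'-f\rangle_\mu=0,\qquad\|f'-f\|^2\le\frac2{N^2}\sum_it_i\|v_i\|^2\le\frac{C(\Lambda+R\varepsilon^3)}N.\tag{10}$$

The number of nonzero weights is at most $\sum_it_i'+Ck\le N-C_1k+Ck$, with $C$ independent of $C_1$. Choose $C_1$ so that this number is at most $N$.

**Step 3: building the network.** Use each regular atom with $t_i'=1$ as a neuron. Call the other atoms with $t_i'>0$ exceptional. There are at most $Ck$ of them, since deterministic atoms have cost $R$ and $\sum_it_i'c_i\le CN$.

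Represent an exceptional atom by the neuron

$$\alpha=\sqrt{t_i'}\,\alpha_i,\qquad\varsigma=\mathbf 1,\qquad m=\sqrt{t_i'}\,m_i,\qquad s_l^2=t_i's_{i,l}^2+N^{-2}.$$

By (3) and (9), its KL cost is at most $t_i'c_i+C\log N$. Its hidden weight has the law of $\sqrt{t_i'}(m_i+s_i\odot z)$ plus an independent $\mathcal N(0,N^{-2}I)$ vector. Its mean output thus differs from $t_i'\varphi_i$ by at most $\sqrt{2R}/N$.

Set all remaining neurons to the prior. The resulting network satisfies

$$\frac1N\sum_jK(\theta_j)\le\int K\,d\nu+\frac{C\log N}R\le C,\qquad\|\mathbb Ef_w-f'\|\le\frac{Ck\sqrt R}{N^2}\le\frac CN.\tag{11}$$

Each neuron has $\varsigma=\mathbf 1$ and $|s|_\infty^2\le C\Lambda$. Hence

$$\operatorname{tr}\Sigma(\theta,x)=|\alpha|^2\operatorname{Var}\langle b,x\rangle_++d_{\mathsf Y}\,\mathbb E\langle b,x\rangle_+^2\le C\Lambda(1+K(\theta)).$$

By independence and (11), $\mathbb E\|f_w-\mathbb Ef_w\|^2\le C\Lambda/N$. Inserting this bound, (10) and (11) into (4) proves (5). $\square$

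For strongly convex losses, Theorem 3 also controls the predictions.

**Corollary 5.** *Assume A1, and suppose that $\ell(y,\cdot)$ is $L_0$-strongly convex. Then $f_\nu$ converges in $L^2(\mu)$ to the same limit $f_\star$ along every minimizing sequence of $J$. Every maximizer of the ELBO satisfies*

$$\mathbb E\|f_w-f_\star\|^2\le CL_0^{-1}(\log N/N)^\beta .$$

*Proof.* For $t\in(0,1)$,

$$J_\star\le tJ(\nu)+(1-t)J(\nu')-\tfrac{L_0}2t(1-t)\|f_\nu-f_{\nu'}\|^2 .$$

Taking $t=1/2$ proves the first claim. Letting $\nu'$ run along a minimizing sequence and then $t\to0$ gives $J(\nu)-J_\star\ge\frac{L_0}2\|f_\nu-f_\star\|^2$. Strong convexity also gives $J_N(\boldsymbol\theta)\ge J(\nu_N^{\boldsymbol\theta})+\frac{L_0}2\mathbb E\|f_w-\mathbb Ef_w\|^2$. Combine the two inequalities and apply Theorem 3. $\square$

## 4 Conclusion

The functional of Huix et al. (2022) remains the limit of the optimal tempered ELBO when the Gaussian family is not truncated, uniformly in the number of observations. The speed of convergence depends on the activation. It is $1/N$ for the sigmoid and $(\log N/N)^{(d+2)/(2d+1)}$ for the ReLU in dimension $d\ge4$.

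For $d=2,3$ our results only place the exponent between $2/3$ and $\beta_d$. Like (1), our rates concern global optima and are uniform over data sets. The data in Theorem 4 depend on $N$, and a fixed data set may have a faster rate.

## A Technical results

**Lemma 6.** *If $b=m+s\odot z$, then $|s|_\infty^4\le162\operatorname{Var}(|b|)\,\mathbb E|b|^2$.*

*Proof.* Let $b'$ be an independent copy of $b$, and put $Q=|b|^2-|b'|^2$. Then $\mathbb EQ^2=2\operatorname{Var}(|b|^2)\ge4|s|_\infty^4$.

A Gaussian polynomial of degree two satisfies $\|Q\|_{L^4}\le3\|Q\|_{L^2}$ by hypercontractivity (Janson, 1997, Chapter 5). Hölder's inequality then gives $\|Q\|_{L^2}\le9\|Q\|_{L^1}$. Finally, Cauchy–Schwarz applied to $Q=(|b|-|b'|)(|b|+|b'|)$ gives $\|Q\|_{L^1}^2\le8\operatorname{Var}(|b|)\,\mathbb E|b|^2$. $\square$

The next statement is a version of Lemma 6 of Matoušek (1996).

**Lemma 7.** *Write $E_u=\{x:\langle u,x\rangle>0\}$. For $\varepsilon\in(0,1]$ there is a set $\mathcal U\subset\mathbb S$ of at most $C\varepsilon^{-(d-1)}$ points such that each $u\in\mathbb S$ has some $u'\in\mathcal U$ with $|u-u'|\le\varepsilon$ and $\mu(x\in E_u\triangle E_{u'})\le\varepsilon$.*

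*Proof.* For a fixed function $g$ and $f$ ranging over a vector space of dimension $V$, the sets $\{g+f>0\}$ have VC dimension at most $V$ (Wenocur and Dudley, 1981). Rescaling $u$ so that one coordinate equals $\pm1$ therefore divides the sets $E_u$ into $2d$ classes of VC dimension at most $d-1$.

In a class of VC dimension $V$, a family that is $\delta$-separated in $L^1$ of any probability measure has at most $(C/\delta)^V$ members (Haussler, 1995). Take a maximal $\varepsilon/8$-separated family for the average of $\omega$ and the law of $x$. Both conclusions follow, since $\omega(E_u\triangle E_{u'})\ge|u-u'|/\pi$. $\square$

The following lemma combines the exact constraints of Shapley–Folkman rounding with the variance bound of independent sampling. Randomized results of this kind are due to Bansal (2019). We give a direct proof of the version we need.

**Lemma 8.** *Let $t\in[0,1]^M$, let $A_1,\dots,A_M\in\mathbb R^D$, and let $v_1,\dots,v_M$ belong to a Hilbert space. There is $t'\in[0,1]^M$, with at most $2D$ coordinates in $(0,1)$, such that*

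$$\sum_it_i'A_i=\sum_it_iA_i,\qquad\Big\|\sum_i(t_i'-t_i)v_i\Big\|^2\le2\sum_it_i\|v_i\|^2 .$$

*Proof.* Start from $t'=t$ and consider

$$\Phi(t')=\Big\|\sum_i(t_i'-t_i)v_i\Big\|^2+2\sum_it_i'(1-t_i')\|v_i\|^2 .$$

Suppose that the set $I$ of fractional coordinates has more than $2D$ elements. The Gram matrix of the normalized nonzero $v_i$, $i\in I$, has trace at most $|I|$. It thus has at most $|I|/2$ eigenvalues above $2$. Consequently the form

$$\xi\mapsto\Big\|\sum_{i\in I}\xi_iv_i\Big\|^2-2\sum_{i\in I}\xi_i^2\|v_i\|^2$$

cannot be positive definite on the space $\{\xi\in\mathbb R^I:\sum_i\xi_iA_i=0\}$, whose dimension exceeds $|I|/2$.

Choose a nonzero $\xi$ in this space at which the form is nonpositive. Then $\Phi$ is concave on the segment $(t'+\mathbb R\xi)\cap[0,1]^M$. Moving to a suitable endpoint reduces $|I|$, preserves the constraints and does not increase $\Phi$. Repeat until $|I|\le2D$, and use $\Phi(t)\le2\sum_it_i\|v_i\|^2$. $\square$

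## B Proof of Theorem 4

We follow the usual dual-certificate approach: we choose the optimal residual first and then construct labels that produce it. We initially allow $\mu$ to be a general probability measure, and pass to finite data at the end. Throughout, $N$ is large and

$$n=\big\lceil(N/\log N)^{1/(2d+1)}\big\rceil .$$

Functions of $b$ defined on $\mathbb S$ are extended to $\mathbb R^d$ by positive homogeneity of degree one.

Let $T\psi(b)=\int\psi(x)\langle b,x\rangle_+\,d\omega(x)$. On even functions, $T$ is a multiple of the cosine transform. It multiplies spherical harmonics of even degree $j$ by a number whose modulus is comparable to $(1+j)^{-(d+2)/2}$ (Bourgain et al., 1989; Groemer, 1996, Section 3.4). Thus $T$ is a bijection of the smooth even functions on $\mathbb S$. Cauchy–Schwarz in the harmonic expansion gives

$$\|T^{-1}\Psi\|_{L^2(\omega)}^2\le C\|\Psi\|_\infty\|\Psi\|_{C^{d+2}(\mathbb S)}.\tag{12}$$

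### B.1 The potential of one neuron

The strict Gaussian Poincaré inequality gives $v:=\operatorname{Var}|z|<1$ for $z\in\mathbb R^d$. Fix $A$ such that

$$\tfrac d2\log(v/d)<A<\tfrac d2\log(1/d).$$

Choose a small closed cap $\mathcal C\subset\mathbb S$, centred at $\mathbf 1/\sqrt d$, on which all coordinates are positive and $\sum_l\log u_l>A$. Let $\chi:\mathbb S\to[0,1]$ be smooth and even, with zero set $\mathcal C\cup-\mathcal C$. Fix $\eta\in(0,1/2]$ such that

$$\tfrac d2\log(v/d)+2\eta d^2/v\le A.$$

For $1\le j\le4n$, let $\xi_j=(\cos\frac{j\pi}{2n},\sin\frac{j\pi}{2n},0,\dots,0)$. Put $e_j=1$ for even $j$ and $e_j=-\cos\frac\pi{2n}$ for odd $j$. Then

$$\zeta(b):=\min_{1\le j\le n}|\langle b,\xi_{2j}\rangle|=\sum_{j=1}^{4n}e_j\langle b,\xi_j\rangle_+.\tag{13}$$

Indeed, both sides are even, homogeneous and piecewise linear in $(b_1,b_2)$. On the unit circle, both have derivative jumps $2e_j$ at the points orthogonal to $\xi_j$, and no others. Their difference is therefore linear and even, hence zero.

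Define

$$h=\eta\chi+\zeta/n,\qquad g(b)=|b|-h(b),\qquad U(\theta)=K(\theta)-\alpha\,\mathbb Eg(b).$$

For $n\ge1/\eta$ we have $0\le h(b)\le2\eta|b|$, so $g\ge0$. Completing the square in (3) gives

$$U(\theta)=\tfrac12\big(\alpha-\mathbb Eg(b)\big)^2+\kappa(\varsigma)+\tfrac12\operatorname{Var}|b|+\tfrac12\mathbb Eh(b)\,\big(\mathbb E|b|+\mathbb Eg(b)\big)-H(s).\tag{14}$$

**Lemma 9.** *There is a compact set $\mathcal K\subset\mathbb R^d\times(0,\infty)^d$, independent of $n$, such that the following holds for large $n$. The function $U$ attains its minimum $U_\star$ at a point $\theta_0$ with $(m_0,s_0)\in\mathcal K$ and $|\alpha_0|\le C$. Moreover:*

1. *$U(\theta)-U_\star\ge c(1+|s|^2)$ if $(m,s)\notin\mathcal K$.*
2. *$U(\theta)-U_\star\ge c\log n$ if $|m|\ge n^{3/2}$.*

*Proof.* Evaluate (14) at $m=0$, $s=\sqrt{d/v}\,\mathbf 1$, $\varsigma=1$ and $\alpha=\mathbb Eg(b)$. There $\operatorname{Var}|b|=d$ and $\mathbb E|b|^2=d^2/v$, so the choice of $\eta$ gives $\inf U\le A$.

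Set $P(m,s)=\operatorname{Var}|b|+\eta\,\mathbb E|b|\,\mathbb E\chi(b)$ and $W=P/2-H$. These functions do not depend on $n$, and $U\ge W$. Consider a sequence along which $|m|\to\infty$, $m/|m|\to u$ and $s\to\bar s\in[0,\infty)^d$. Then

$$\operatorname{Var}|b|\to\sum_lu_l^2\bar s_l^2,\qquad\text{and}\qquad P\to\infty\ \text{ if }u\notin\mathcal C\cup-\mathcal C.\tag{15}$$

The first limit follows by dominated convergence from $|b|-|m|\to\langle u,\bar s\odot z\rangle$. The second follows from $\mathbb E\chi(b)/|m|\to\chi(u)>0$.

On $\{(m,s):s\in[0,\infty)^d,\ |s|=1\}$, the function $P$ is continuous and positive. By (15), it stays bounded away from zero as $|m|\to\infty$. Since $P$ is homogeneous of degree two,

$$P(m,s)\ge c|s|^2\quad\text{for all }m,s.\tag{16}$$

It follows that $W-A\ge c(1+|s|^2)$ whenever $s$ lies outside some compact subset of $(0,\infty)^d$. For $s$ inside that subset, (15) and the inequalities $\kappa(|u_l|s_l)\ge0$ give, uniformly in $s$,

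$$\liminf_{|m|\to\infty}W\ge\min_{u\in\mathcal C}\sum_l\log u_l>A .$$

Hence $W-A\ge c(1+|s|^2)$ outside a compact set $\mathcal K$. By (14), the nonempty set $\{U\le A\}$ is compact, and a minimizer has $\alpha_0=\mathbb Eg(b)\in[0,C]$. This proves the claim about $\theta_0$ and assertion 1.

For assertion 2, let $|m|\ge n^{3/2}$ and $\underline s=\min(1,s_1,\dots,s_d)$. Write $b=b'+\underline sz$ in law, where $b'$ is Gaussian with mean $m$ and independent of $z$. By symmetry, $|b'|\ge|m|$ with probability at least $1/2$. Condition on such a value of $b'$, and put $\gamma=\frac12\min_{u\in\mathcal C}u_1$.

- If $|b_1'|\le\gamma|b'|$, then $\chi(b')\ge c|b'|$. Since $\chi$ is Lipschitz, $h(b)\ge1$ on $\{|z|\le1\}$ for large $n$.
- If $|b_1'|>\gamma|b'|$, then all but at most one of the numbers $|\langle b',\xi_{2j}\rangle|$, $1\le j\le n$, are at least $|b_1'|\sin\frac\pi{2n}\ge2$. Hence there are $t\in\mathbb R$ and $\xi\in\mathbb S$ such that $\zeta(b)\ge\underline s\min(1,|t+\langle z,\xi\rangle|)$ on $\{|z|\le1\}$. The integral of this minimum over $\{|z|\le1\}$ is bounded below uniformly in $t$ and $\xi$.

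Together these give $\mathbb Eh(b)\ge c\underline s/n$. By (14) and (16),

$$U\ge\tfrac14P-H(s)+\tfrac14|m|\,\mathbb Eh(b)\ge\log(1/\underline s)+c\sqrt n\,\underline s-C\ge\tfrac12\log n-C .$$

Since $U_\star\le A$, assertion 2 follows. $\square$

### B.2 The data distribution

Let $x$ have law $\frac12\omega+\frac1{8n}\sum_{j=1}^{4n}\delta_{\xi_j}$. Define $r(\xi_j)=-8e_j$, and $r=2T^{-1}(1-\eta\chi)$ elsewhere on $\mathbb S$. Then $|r|\le C$. By (13),

$$\int r(x)\langle b,x\rangle_+\,d\mu=g(b)\qquad(b\in\mathbb R^d).$$

Choose a maximal $1/n$-separated set $u_1,\dots,u_k$ in $\mathcal C\cap\{\zeta=0\}$. Every point of $\mathbb S$ is within distance $2/n$ of $\mathbb S\cap\{\zeta=0\}$. The balls of radius $3/n$ about the $u_i$ therefore cover a fixed smaller cap, and $k\ge cn^{d-1}$. Set

$$f_\star(x)=\tilde\phi(\theta_0,x)+\frac1k\sum_{i=1}^k\langle u_i,x\rangle_+,\qquad y=f_\star(x)+\tau r(x).$$

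This defines $\mu$, with $|y|\le Y$ for some $Y=Y(d,\tau)$. Expanding the square loss gives

$$J(\nu)=J_0+\tfrac12\|f_\nu-f_\star\|^2+\tau\int(U-U_\star)\,d\nu,\tag{17}$$

where $J_0=\tau\langle r,f_\star\rangle_\mu+\frac{\tau^2}2\|r\|^2+\tau U_\star$.

We claim that $J_\star=J_0$. For $t\ge1$, put $\theta_{i,t}=(t,1,tu_i,\mathbf 1)$ and

$$\nu_t=(1-t^{-2})\delta_{\theta_0}+\frac1{kt^2}\sum_{i=1}^k\delta_{\theta_{i,t}} .$$

As $t\to\infty$, $f_{\nu_t}\to f_\star$ uniformly on $\mathbb S$. Since $g$ is Lipschitz and $g(u_i)=1$,

$$U(\theta_{i,t})=t^2-t\,\mathbb Eg(tu_i+z)=O(t).$$

Both nonnegative terms in (17) thus tend to zero along $\nu_t$, which proves the claim.

### B.3 The lower bound at width $N$

Let $c_0\in(0,1]$. Suppose that $\nu=\nu_N^{\boldsymbol\theta}$ satisfies

$$\mathcal E:=J(\nu)-J_\star\le c_0n^{-(d+2)}$$

for some $\boldsymbol\theta\in\Xi^N$. We derive a contradiction for small $c_0$. The constants below do not depend on $c_0$.

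Let $I_0$ be the set of neurons with $(m_j,s_j)\in\mathcal K$. Divide the others into $I_1$, where $|m_j|<n^{3/2}$, and $I_2$, where $|m_j|\ge n^{3/2}$. The bound $J(\nu)\le Y^2/2+1$, identity (17) and Lemma 9 give

$$\frac1N\sum_j\alpha_j^2\le C,\qquad\frac1N\sum_{j\notin I_0}(1+|s_j|^2)\le C\mathcal E,\qquad|I_2|\le\frac{CN\mathcal E}{\log n}\le Cc_0n^{d-1}.\tag{18}$$

The last step uses $N\le n^{2d+1}\log N$ and $\log N\le C\log n$. For small $c_0$, we have $|I_2|\le k/2$.

For each $i$, choose a smooth even function $\Psi_i$ on $\mathbb S$, supported within distance $1/(3n)$ of $\pm u_i$, such that

$$\Psi_i(u_i)=1,\qquad\int\Psi_i\,d\omega=0,\qquad\|\Psi_i\|_{C^q}\le Cn^q\quad(0\le q\le d+2).$$

A rescaled radial bump minus a suitable multiple of a surrounding annular bump, made even, has these properties. The supports are pairwise disjoint.

Discard $\Psi_i$ if its support contains $m_j/|m_j|$ for some $j\in I_2$. At least $k/2$ functions remain. Let $\Psi$ be their sum, and put $\psi=T^{-1}\Psi$. The homogeneous extension of $\Psi$ satisfies $|\Psi(b)|\le C|b|$ and is $Cn$-Lipschitz. By (12), $\|\psi\|_{L^2(\omega)}\le Cn^{(d+2)/2}$. Hence (17) gives

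$$\Big|\int\psi\,(f_\star-f_\nu)\,d\omega\Big|\le Cn^{(d+2)/2}\sqrt{\mathcal E}\le C\sqrt{c_0}.\tag{19}$$

On the other hand, writing $b_j=m_j+s_j\odot z$ for $0\le j\le N$,

$$\int\psi\,(f_\star-f_\nu)\,d\omega=\frac1k\sum_{i=1}^k\Psi(u_i)+\alpha_0\mathbb E\Psi(b_0)-\frac1N\sum_{j=1}^N\alpha_j\mathbb E\Psi(b_j).\tag{20}$$

The first term is at least $1/2$. We show that the others are small.

Let $(m,s)\in\mathcal K$, and let $q_{m,s}$ be the density of $b$. In polar coordinates,

$$\mathbb E\Psi(b)=\int\Psi(u)\rho(u)\,d\omega(u),\qquad\rho(u)=|\mathbb S|\int_0^\infty t^dq_{m,s}(tu)\,dt,$$

where $|\mathbb S|$ is the surface area. The function $\rho$ is Lipschitz, uniformly over $\mathcal K$. Each $\Psi_i$ has integral zero on each of its two caps, which have diameter at most $1/n$. Thus $|\mathbb E\Psi(b)|\le C/n$. By (18), $\theta_0$ and the neurons in $I_0$ contribute at most $C/n$ to (20) in absolute value.

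For the remaining neurons, $|\mathbb E\Psi(b_j)|\le|\Psi(m_j)|+Cn|s_j|$. Here $|\Psi(m_j)|\le Cn^{3/2}$ on $I_1$, and $\Psi(m_j)=0$ on $I_2$. By Cauchy–Schwarz and (18), their contribution is at most

$$\frac{Cn^{3/2}}N\sum_{j\notin I_0}|\alpha_j|(1+|s_j|)\le Cn^{3/2}\sqrt{\mathcal E}\le C\sqrt{c_0}.$$

Comparing (19) and (20) yields $1/2\le C/n+C\sqrt{c_0}$. This is false for a sufficiently small constant $c_0$ and all large $n$. Since $J_N(\boldsymbol\theta)\ge J(\nu_N^{\boldsymbol\theta})$, the distribution $\mu$ satisfies

$$\Delta_N\ge c_0n^{-(d+2)}\ge c(\log N/N)^{\beta_d}.$$

### B.4 Passing to a finite data set

Keep $N$ fixed. Take empirical measures $\mu_p$ on $\mathbb S\times[-Y,Y]$ that converge weakly to $\mu$, and indicate the data measure by a superscript.

For each $\nu$ with $\int K\,d\nu<\infty$, the function $f_\nu$ is continuous. Hence $J^{\mu_p}(\nu)\to J^\mu(\nu)$, and so $\limsup_pJ_\star^{\mu_p}\le J_\star^\mu$.

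The function $K$ has compact sublevel sets. Comparison with the prior therefore confines the minimizers of all the $J_N^{\mu_p}$, and of $J_N^\mu$, to one compact subset of $\Xi^N$. The expected loss is jointly continuous in $(\boldsymbol\theta,x,y)$, so $J_N^{\mu_p}\to J_N^\mu$ uniformly on this subset. Thus $\inf J_N^{\mu_p}\to\inf J_N^\mu$.

It follows that $\liminf_p\Delta_N^{\mu_p}\ge\Delta_N^\mu$. Taking $p$ large and halving the constant proves Theorem 4. $\square$
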